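# How Far Can Mode Switching Accelerate Hybrid Split and Federated Learning? A $K^{2/3}$ Threshold on Quadratic Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hybrid split and federated learning (HSFL), some of $K$ devices train one after another in split learning (SL) mode, the others train in parallel in federated learning (FL) mode, and the server averages all $K$ models. We study how fast this rule can converge when the modes and the learning rate may change in every round. For ill-conditioned quadratic losses with a common minimizer and commuting Hessians, we determine the optimal number of rounds up to absolute constants, for every cap $S$ on the number of SL devices. HSFL beats optimally tuned FL by more than a constant factor only when $S\gg K^{2/3}$, and the largest possible gain is $\Theta(\sqrt K)$. The lower bound holds on identical data and against every adaptive policy. For a smooth convex loss shared by all devices, with exact gradients, we also construct a schedule that needs polynomially fewer rounds than any predetermined FL schedule when $S\ge K^{0.57}$ and the target error is $K^{-c}$ for a fixed $c\ge1$. We do not prove that this second schedule is optimal.

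## I. Introduction

FL and SL organize gradient computations in opposite ways. All FL devices start from the same model, so a round is short but advances by only one step. Each SL device starts from its predecessor's model, so a round advances further but takes longer. HSFL [2] lets each device use either mode.

Guo et al. [1] study how to accelerate HSFL. Their one-round error bound decreases with $S(S-1)/(2K)$ when $S$ of the $K$ devices use SL. They use it to choose modes and batch sizes together with cut layers and bandwidth. They neither optimize the learning rate nor give a lower bound. The learning rate matters here, because a good schedule alone reduces the number of FL rounds on quadratics from order $\kappa$ to order $\sqrt\kappa$, where $\kappa$ is the condition number [5]. Three questions follow:

- **Q1:** With every hyperparameter scheduled optimally, how many SL devices are needed to beat FL, and how large can the gain be?
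- **Q2:** Does a gain remain beyond quadratic losses?
- **Q3:** Once delay is counted, is it useful to mix the two modes within a round?

We keep the update rule of [1] unchanged and obtain the following answers.

- **A1:** For quadratics with a common minimizer, commuting Hessians and $\kappa\ge32S\ln S$, the optimal number of rounds to reach relative error $\varepsilon$ is $\Theta(\sqrt{\kappa/\Psi}\,\ln(1/\varepsilon))$, where
$$\Psi=1+\frac{B}{\ln(2+B)},\qquad B=\frac{S^2}{K}\ln\frac{K}{K-S+1}.\tag{1}$$
- **A2:** For a shared smooth convex loss, exact gradients and a target error of at most $1/S$, switching modes divides the round count of the silver FL schedule by $S^{1.786\ldots}/K^{1+o(1)}$ whenever this quantity exceeds one.
- **A3:** In the setting of A1 with $S=K$, suppose that per-device delays are fixed and identical, and that an all-SL round takes at least as long as an all-FL round. Then rounds that mix the two modes improve the optimal delay by at most a constant factor.

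Section II reviews related work and Section III gives the model. Section IV states the optimal rate, Section V constructs the schedules, Section VI treats delay, and Section VII concludes. The longer proofs are in the appendices.

## II. Related Works

We discuss bounds for hybrid and sequential training first, and then the learning-rate techniques on which our proofs build.

### A. Hybrid and Sequential Learning

HSFL was introduced in [2], and [1] is the work closest to ours. Li and Lyu [3] prove upper and lower bounds for purely sequential training with a constant learning rate, where the last model of the chain is kept.

Oracle lower bounds for parallel optimization [4] depend on the depth of the computation, which is $S$ per HSFL round. On quadratics, the corresponding polynomial-degree argument gives a bound of order $\sqrt\kappa/S$. It leaves room for a gain of $S$, whereas we show that the true gain is $\sqrt\Psi=O(1+S^{3/2}/K)$.

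### B. Learning-Rate Schedules

Chebyshev learning rates go back to Young [5]. The use of potential theory for such iterations is classical [6], and [7] applies it to random learning rates. Spectra supported on two intervals are studied in [8], where the gap helps the algorithm. Here we choose a gap that makes the instance hard. Alternating damping steps with long steps is the idea behind projective integration [9].

For smooth convex losses, silver learning rates [10] reach error $\varepsilon$ in $O(\varepsilon^{-\nu})$ steps, where $\nu=\ln2/\ln(1+\sqrt2)\approx0.786$. This exponent is optimal for predetermined schedules [13], [14], although randomization can improve it [15]. Our block inequality and joining step are variants of the composition rules in [11], [12]. Long steps with inexact gradients are examined in [16]. What we add is an inexact block built from SL rounds and an allocation of tolerances that preserves the exponent $\nu$.

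## III. Learning Workflow and Delay Model

### A. Learning Workflow

Device $k$ has loss $L_k$, and the goal is to minimize $\frac1K\sum_kL_k$. In round $t$, a policy chooses an ordered list $k_1,\dots,k_{S_t}$ of SL devices, the batch sizes, and one learning rate $\eta_t$. Let $g_k$ be the batch gradient of device $k$. A full batch gives $g_k=\nabla L_k$. As in [1], the round has three parts.

1. Each FL device $k$ returns $\omega_t-\eta_tg_k(\omega_t)$.
2. Starting from $y_0=\omega_t$, the $j$-th SL device returns $y_j=y_{j-1}-\eta_tg_{k_j}(y_{j-1})$.
3. The server sets $\omega_{t+1}$ to the average of the $K$ returned models.

The cases $S_t=0$ and $S_t=1$ give the same update, which we call an *FL round*. With identical losses, exact gradients and $s\ge1$ SL devices,
$$\omega_{t+1}=\sum_{j=1}^s\pi_jy_j,\qquad \pi_1=\frac{K-s+1}K,\quad \pi_2=\dots=\pi_s=\frac1K.\tag{2}$$

We normalize the smoothness constant to one and use the following two assumptions separately.

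**Assumption 1 (quadratic losses).** $L_k(\omega)=\frac12(\omega-\omega^*)^\top H_k(\omega-\omega^*)$, where the matrices $H_k$ commute, $0\preceq H_k\preceq I$, and $\frac1K\sum_kH_k\succeq I/\kappa$.

**Assumption 2 (shared convex loss).** Every $L_k$ equals the same convex, 1-smooth function $f$, which has a minimizer $\omega^*$. Gradients are exact.

Unlike [1], we impose no global bound on gradients. The dimension is arbitrary and arithmetic is exact. The symbols $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ denotes equality up to such constants.

### B. Learning Delay

A round with $s$ SL devices takes time $d_s>0$. If every FL device takes time $d_{\rm F}$ and every SL device takes time $d_{\rm S}$, with $d_{\rm F}\le Kd_{\rm S}$, the delay formula of [1] becomes
$$d_s=\max\{d_{\rm F},\,s\,d_{\rm S}\}.\tag{3}$$

## IV. Convergence Analysis

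In this section we state the optimal rate and describe the effect of a single round.

### A. Optimal Number of Rounds

Let $T^*$ be the least $T$ for which some policy with $S_t\le S$ guarantees
$$\mathbb E\|\omega_T-\omega^*\|^2\le\varepsilon\|\omega_0-\omega^*\|^2$$
on every instance satisfying Assumption 1. Policies may be randomized and adaptive, and may use any real learning rates.

**Theorem 1.** *Let $2\le S\le K$, $\kappa\ge32S\ln S$ and $0<\varepsilon\le1/2$. Under Assumption 1,*
$$T^*\asymp\sqrt{\kappa/\Psi}\,\ln(1/\varepsilon).$$
*Moreover, for each $T$ there is one instance of dimension $KT+1$, with all samples identical, on which every sequence of decisions with $S_t\le S$ satisfies*
$$\|\omega_t-\omega^*\|^2\ge e^{-Ct\sqrt{\Psi/\kappa}}\,\|\omega_0-\omega^*\|^2,\qquad t\le T.\tag{4}$$

*Proof.* The lower bound is proved in Appendix B and the upper bound in Section V-A. ∎

The gain over optimally tuned FL has the following orders.

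| Cap on SL devices | Gain $\sqrt\Psi$ |
|---|---|
| $S\le K^{2/3}$ | $1$ |
| $K^{2/3}\le S\le K/2$ | $x/\sqrt{\ln(2+x)}$, with $x=S^{3/2}/K$ |
| $S=K$ | $\sqrt K$ |

**Remark 1.** Theorem 1 has three consequences for hyperparameter design.

- The quantity $S(S-1)/(2K)$ in [1] becomes large once $S\gg\sqrt K$. Against tuned FL, SL devices bring at most a constant gain until $S$ reaches $K^{2/3}$.
- The logarithm in (1) is necessary. Half of the devices in SL mode give a gain of order $\sqrt{K/\ln K}$, while all of them give $\sqrt K$.
- The hard instance has no gradient noise and no heterogeneity. Hence (4) applies to every batch-size rule and to every loss class containing this instance, even if the policy knows the instance.

### B. Effect of One Round

On a shared quadratic loss, (2) multiplies the error in a direction of curvature $\lambda$ by $p_s(\eta_t\lambda)$, where
$$p_s(x)=(1-x)q_s(x),\qquad q_s(x)=\frac1K\Big[K-s+\sum_{j=0}^{s-1}(1-x)^j\Big].$$
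Define
$$\alpha_s=\frac{s^2}K,\qquad\beta_s=\ln\frac K{K-s+1},\qquad\varphi_s(x)=\min\{\ln(1+\alpha_sx),\beta_s\}.$$
The function $\varphi_s$ is concave in $x\ge0$ and nondecreasing in both $x$ and $s$. Since $e^{\beta_s}=1+\frac{s-1}{K-s+1}$ and $s(K-s+1)\ge K$, for $s\ge2$ we have
$$\frac s{2K}\le\beta_s\le\min\{\ln s,\ln(1+\alpha_s)\},\qquad \beta_s\le\frac{2s}K\ \text{ if } s\le \frac K2.\tag{5}$$

**Lemma 1.** *Let $2\le s\le K$.*

*(a) For $x\in[0,1]$, $\;0\le p_s(x)\le e^{-\varphi_s(x)/16}$.*

*(b) If $s\ge3$, then $q_s(x)=(1-x/r_s)\tilde q_s(x)$ for some $r_s\in[2,\infty]$. Here $\tilde q_s(x)\ge e^{-2\varphi_s(x)}$ for all $x\ge0$, and $\tilde q_s(x)\ge e^s$ for $x\ge X_s:=15K^{2/s}$.*

*Proof.* See Appendix A. ∎

Thus an SL chain adds damping of order $\varphi_s$ at small learning rates and strongly amplifies the error at large ones.

Both halves of Theorem 1 use the same two scales. Write $\alpha=\alpha_S$ and $\beta=\beta_S$, so that $B=\alpha\beta$. When $B\ge1$, set
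$$\Lambda=\ln(2+B),\qquad u_1=2\max\{1,\beta^{-2}\},\qquad u_2=4\alpha\Lambda/\beta.\tag{6}$$
By (5), $\alpha\ge e^\beta-1\ge\beta^2$, $\alpha/\beta\le2S$ and $B\le S\ln S$. Also $u_2/u_1=2\Lambda\min\{\alpha/\beta,B\}$. It follows that
$$\Lambda\ge\max\{1,\beta\},\qquad2\Lambda B^{1/3}\le\frac{u_2}{u_1}\le2\Lambda B,\qquad u_2\le16S\ln S\le\frac\kappa2.\tag{7}$$

## V. Algorithm Design

Lemma 1 suggests taking long steps only in FL rounds and using SL rounds to damp the errors that those steps amplify. We apply this idea first to quadratic losses and then to convex ones.

### A. Schedule for Quadratic Losses

For $0<x_1<x_2$, let $\mathrm{Cheb}(n;x_1,x_2)$ denote $n$ FL rounds whose learning rates are the reciprocals of the Chebyshev nodes of $[x_1,x_2]$. They multiply the error at curvature $\lambda$ by a polynomial $P(\lambda)$ with
$$|P(\lambda)|\le\begin{cases}1,&0\le\lambda\le x_2,\\2e^{-2n\sqrt{x_1/x_2}},&x_1\le\lambda\le x_2,\\\frac12(4\lambda/x_2)^n,&\lambda\ge x_2.\end{cases}\tag{8}$$
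The first two bounds are standard [5]. The third holds because the product of the nodes is at least $2(x_2/4)^n$.

If $B<1$, then $\Psi\asymp1$, and repeating $\mathrm{Cheb}(\lceil\sqrt\kappa\rceil;1/\kappa,1)$ attains the bound in Theorem 1. If $B\ge1$, we repeat the following period with full batches.

> **Algorithm 1: One period of mode switching**
> 1. Set $n=\lceil\sqrt{\kappa/u_2}\rceil$ and $N=\lceil512\,n\Lambda/\beta\rceil$.
> 2. Run $N$ rounds with learning rate 1. In each, draw a fresh, uniformly random ordered list of $S$ distinct SL devices.
> 3. For each $j\ge0$ with $4^j<u_1$, run $\mathrm{Cheb}(2n\lceil\sqrt{u_1}/2^j\rceil;\,4^j/u_1,\,1)$.
> 4. Run $\mathrm{Cheb}(n;\,1/\kappa,\,1/u_2)$.

*Proof of the upper bound in Theorem 1.* Fix a common eigenvector of the $H_k$, with eigenvalues $\lambda_k\in[0,1]$ and mean eigenvalue $\lambda\in[1/\kappa,1]$. An FL round multiplies the error in this direction by $1-\eta_t\lambda$. A round of Step 2 multiplies it by
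$$Z=\frac1K\Big[\sum_{k\text{ in FL mode}}(1-\lambda_k)+\sum_{j=1}^S\prod_{i\le j}(1-\lambda_{k_i})\Big]\in[0,1].$$
By Maclaurin's inequality, the $j$-th product has expectation at most $(1-\lambda)^j$. Hence $\mathbb EZ^2\le\mathbb EZ\le p_S(\lambda)$. By Lemma 1(a), Step 2 multiplies the mean squared error by at most
$$\exp\big(-32\,n(\Lambda/\beta)\varphi_S(\lambda)\big).\tag{9}$$

By (8), the $j$-th factor of Step 3 has modulus at most 1 on $[0,1]$, and at most $4^{-n}$ if $4^j<u_1\lambda$. So Step 3 contributes at most $\min\{1,(u_1\lambda)^{-n}\}$.

If $\lambda\le1/u_2$, Step 4 contributes at most $2e^{-2}<1/2$. If $\lambda>1/u_2$, Steps 3 and 4 together contribute at most $\frac12\min\{4u_2\lambda,4u_2/u_1\}^n$. By (6), (7) and Bernoulli's inequality,
$$\ln(4u_2\lambda)\le\frac{16\Lambda}\beta\ln(1+\alpha\lambda),\qquad\ln\frac{4u_2}{u_1}\le\ln(8\Lambda B)\le16\Lambda.$$
That contribution is therefore at most $\frac12\exp(16n(\Lambda/\beta)\varphi_S(\lambda))$. Together with (9), this shows that each period divides the mean squared error by at least 4.

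A period has at most $N+8n\sqrt{u_1}+n\le Cn\Lambda/\beta\le C\sqrt{\kappa\Lambda/B}$ rounds, and $B/\Lambda\asymp\Psi$. ∎

### B. Schedule for Smooth Convex Losses

Polynomial arguments do not apply to general convex losses. Instead, we build short blocks of SL rounds whose learning rates rise and then fall geometrically. We join these blocks recursively by long FL steps.

**Theorem 2.** *Fix $\delta\in(0,1)$. Let $2\le S\le K$ and $0<\varepsilon\le1/S$, and put*
$$\nu=\frac{\ln2}{\ln(1+\sqrt2)},\qquad\Gamma=\max\Big\{1,\frac{S^{1+\nu}}{K\ln^2S}\Big\}.$$
*There is a predetermined schedule with $S_t\in\{0,S\}$ and $T\le C_\delta\,\varepsilon^{-\nu}/\Gamma^{1-\delta}$ rounds such that, under Assumption 2,*
$$f(\omega_T)-f(\omega^*)\le\varepsilon\|\omega_0-\omega^*\|^2.$$
*The constant $C_\delta$ depends only on $\delta$.*

*Proof.* See Appendix C. ∎

**Remark 2.** By [13, Theorem 1.1], every predetermined FL schedule with nonnegative learning rates needs $\varepsilon^{-\nu+o(1)}$ rounds in the worst case. Take $\varepsilon=K^{-c}$ and $S=K^x$, with fixed $c\ge1$ and $x>1/(1+\nu)\approx0.5598$. Theorem 2 then saves a factor of at least $K^{(1+\nu)x-1-o(1)}$ over all such schedules.

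## VI. Overall Learning Delay

We now convert the round bounds into delay bounds.

**Corollary 1.** *Let Assumption 1 hold with $\kappa\ge32K\ln K$, and let $0<\varepsilon\le1/2$. Let $D^*$ be the least time within which some policy, with no cap on $S_t$, guarantees relative mean squared error $\varepsilon$.*

*(a) We have*
$$D^*\ge c\sqrt\kappa\,\ln\frac1\varepsilon\cdot\min_s\frac{d_s}{1+s^{3/2}/K}.$$
*If $d_s\ge d_0$ for all $s$, this bound is attained within a factor $O(\sqrt{\ln K})$.*

*(b) Under (3), $D^*\asymp\min\{d_{\rm F},\sqrt K\,d_{\rm S}\}\sqrt\kappa\,\ln(1/\varepsilon)$. This order is attained with $S_t\in\{0,K\}$ in every round.*

*Proof.* The lower bound in (a) follows from (13) and (14) in Appendix B, with a horizon of at least $D^*/\min_sd_s$. For the upper bound, take a minimizing $s$. If $s\le1$, use FL alone. Otherwise use Section V-A with $S=s$. Each round then costs at most $d_s$, and (5) gives $\sqrt\Psi\ge c(1+s^{3/2}/K)/\sqrt{\ln K}$.

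For (b), note that $(1+s^{3/2}/K)/d_s\le1/d_{\rm F}+1/(\sqrt K\,d_{\rm S})$ for every $s$. FL alone attains the first term of the minimum. Section V-A with $S=K$ attains the second, since $\Psi\asymp K$ and each round costs at most $Kd_{\rm S}$. ∎

## VII. Conclusions

We have determined the optimal round complexity of the HSFL rule of [1] on ill-conditioned quadratics with a common minimizer and commuting Hessians. No choice of modes, orders, batch sizes and learning rates beats tuned FL by more than $O(\sqrt\Psi)$, and a schedule that switches modes attains this gain. We have also shown that mode switching gives a polynomial gain on a shared smooth convex loss.

The constants are not optimized, so the results describe scaling in $K$ and do not predict performance for a few dozen devices. Our upper bounds do not cover distinct local minimizers, noncommuting Hessians or gradient noise. A lower bound matching Theorem 2 remains open.

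## Appendix A: Proof of Lemma 1

**(a)** Nonnegativity is clear. Put $\theta=(s-1)/K$ and $y=(s-1)x/2$. For $x\in(0,1]$,
$$\frac1{s-1}\sum_{j=1}^{s-1}(1-x)^j\le\frac{1-e^{-2y}}{2y}\le\frac1{1+y}.$$
Thus $q_s(x)\le1-\theta+\theta/(1+y)$, and
$$\frac1{q_s(x)}\ge1+\frac{\theta y}{1+(1-\theta)y}\ge1+\frac12\min\Big\{\theta y,\frac\theta{1-\theta}\Big\}.$$
Here $\theta y\ge\alpha_sx/8$ and $\theta/(1-\theta)=e^{\beta_s}-1$. The claim follows from $\ln(1+t/16)\ge\frac1{16}\ln(1+t)$ and $p_s\le q_s$.

**(b)** On $[0,1]$ we have $q_s\ge e^{-\beta_s}$. Since $(1-x)^s\le1/(1+sx)$, we also have $\frac1s\sum_{j<s}(1-x)^j\ge1/(1+sx)$. Convexity of $t\mapsto1/t$ then gives $q_s(x)\ge1/(1+\alpha_sx)$. As $\tilde q_s\ge q_s$ on $[0,1]$ for any $r_s\ge2$, the claim holds on this interval.

Now let $x=1+y$ with $y\ge0$. By (5), $\varphi_s(x)=\beta_s$.

*Odd $s$.* Take $r_s=\infty$. Then
$$Kq_s=K-s+\frac{1+y^s}{1+y}\ge m-\tfrac12,\qquad m=K-s+1.$$
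Since $K\ge m+1$, we have $K(m-\frac12)\ge m^2$. Hence $q_s\ge e^{-2\beta_s}$. Also $q_s\ge y^{s-1}/(2K)$ for $y\ge1$.

*Even $s$.* Here $Kq_s=K-s-(y-1)W(y)$, where $W(y)=1+y^2+\dots+y^{s-2}$. Choose $y_0\ge1$ with $(y_0-1)W(y_0)=K-s$, and set $r_s=1+y_0$. Then
$$\tilde q_s=\frac{r_s}K\Big[W(y)+(y_0-1)\frac{W(y_0)-W(y)}{y_0-y}\Big].$$
Both terms in brackets are polynomials in $y$ with nonnegative coefficients. Hence $\tilde q_s(x)\ge\tilde q_s(1)\ge e^{-\beta_s}$ and $\tilde q_s(x)\ge y^{s-2}/K$.

In both cases $\tilde q_s\ge y^{s/2}/(2K)$ for $y\ge1$. If $x\ge X_s$, then $y\ge14K^{2/s}$, so $\tilde q_s\ge14^{s/2}/2\ge e^s$. ∎

## Appendix B: Proof of the Lower Bound in Theorem 1

We construct a distribution of inverse curvatures $u=1/\lambda$ under which no round can reduce the average logarithmic error by much.

### A. The Hard Spectrum

For now, let $u_1,u_2$ be any numbers with $u_1\ge2$ and $2u_1\le u_2\le\kappa/2$. Put
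$$E=[1,u_1]\cup[u_2,\kappa],\qquad R(u)=(u-1)(u-u_1)(u-u_2)(u-\kappa).$$
Define $u_*\in(u_1,u_2)$ by $\int_{u_1}^{u_2}(u-u_*)|R(u)|^{-1/2}du=0$. We use the following classical facts about the equilibrium measure $\sigma$ of $E$ [17], [18].

- It is the probability measure on $E$ with density $|u-u_*|/(\pi\sqrt{|R(u)|})$.
- The potential $V(z)=\int\ln|z-u|\,d\sigma(u)$ is continuous and attains its minimum over $\mathbb C$ at every point of $E$.
- For real $x<1$, $V'(x)=(x-u_*)/\sqrt{R(x)}$.

Write $g=\ln(u_2/u_1)$, $h=g^{-1}\sqrt{u_2/\kappa}$ and $F(v)=\sigma([1,v])$.

**Lemma 2.**

*(a) For all $z\in\mathbb C$, $\;-\int\ln|1-z/u|\,d\sigma\le Ch/\sqrt{u_1}$.*

*(b) $F(u_1)\le Ch$, $\;\int_{u\ge u_2}u^{-1}d\sigma\le C/\sqrt{u_2\kappa}$, and $\int u^{-1}d\sigma\le Ch/\sqrt{u_1}$.*

*(c) For $2\le v\le v'$, $\;F(v')\le Cg\sqrt{v'/v}\,F(v)$.*

*Proof.* On the gap, $|R(u)|\asymp\kappa u(u-u_1)(u_2-u)$. Splitting the gap at its midpoint gives
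$$\int_{u_1}^{u_2}\frac{du}{\sqrt{u(u-u_1)(u_2-u)}}\asymp\frac g{\sqrt{u_2}},\qquad\int_{u_1}^{u_2}\frac{\sqrt u\,du}{\sqrt{(u-u_1)(u_2-u)}}\asymp\sqrt{u_2}.$$
Hence $u_*\asymp u_2/g$. The left side of (a) equals $V(0)-V(z)$, which is at most
$$V(0)-V(1)=\int_0^1\frac{u_*-x}{\sqrt{R(x)}}\,dx\le\frac{Cu_*}{\sqrt{u_1u_2\kappa}}\le\frac{Ch}{\sqrt{u_1}}.$$

The density of $\sigma$ is at most
$$\frac{Ch}{\sqrt{(u-1)(u_1-u)}}\ \text{ on }[1,u_1],\qquad\frac C{\sqrt{(u-u_2)(\kappa-u)}}\ \text{ on }[u_2,\kappa].\tag{10}$$
Because $u_1<u_*<u_2$, matching lower bounds hold for $u\le3u_1/4$ and for $u\ge3u_2/2$, respectively. Part (b) follows from (10), the identity
$$\int_a^b\frac{du}{u\sqrt{(u-a)(b-u)}}=\frac\pi{\sqrt{ab}},$$
and the bound $1/\sqrt{u_2\kappa}=gh/u_2\le h/u_1$.

For (c), integrating the density bounds gives:

- $F(v)\asymp h\sqrt{\min\{v,u_1\}/u_1}$ for $2\le v\le u_2$.
- $F(v)\le C\sqrt{v/\kappa}$ for $v\ge u_2$.
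- $F(v)\ge c\sqrt{v/\kappa}$ for $2u_2\le v\le\kappa$.

Let $\psi(v)=h/\sqrt{\min\{\max\{v,u_1\},u_2\}}$, which is nonincreasing. These estimates and the monotonicity of $F$ give $F(v)/\sqrt v\le Cg\psi(v)$ for $v\ge2$, and $F(v)/\sqrt v\ge c\psi(v)$ for $2\le v\le\kappa$. This proves (c) for $v\le\kappa$. For $v>\kappa$ it holds because $F(v)=1$. ∎

We also need a comparison inequality. Suppose a measure $\sigma'$ satisfies $\sigma'((0,v])\le D\sqrt v$ for all $v$. For $\eta>0$, the function $u\mapsto\varphi_s(\eta/u)$ is nonincreasing, so integrating over its level sets gives
$$\int\varphi_s(\eta/u)\,d\sigma'\le\tfrac12D\sqrt\eta\,J_s,\qquad J_s:=\int_0^\infty\varphi_s(x)x^{-3/2}dx.\tag{11}$$
Bounding $\varphi_s$ by $\ln(1+\alpha_sx)$ or by $\min\{\alpha_sx,\beta_s\}$, and using (5), we get
$$J_s\le\min\{2\pi\sqrt{\alpha_s},\,4\sqrt{\alpha_s\beta_s}\}\le Cs^{3/2}/K.\tag{12}$$

### B. Progress in One Round

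**Lemma 3.** *Suppose also that $u_2\le16K^2$. For every real $\eta$ and $1\le s\le K$,*
$$-\int\ln|p_s(\eta/u)|\,d\sigma\le C\Big(\frac h{\sqrt{u_1}}+\int\varphi_s(1/u)\,d\sigma\Big).$$

*Proof.* If $\eta\le0$, then $p_s(\eta/u)\ge1$ and there is nothing to prove. Let $\eta>0$.

The function $p_s(\eta/u)$ is a product of $s$ factors of the form $1-z/u$. So Lemma 2(a) settles the cases $s\le2$ and $K\le K_0$, where $K_0$ is an absolute constant chosen below. In the remaining cases, Lemma 2(a) handles the factors $1-x$ and $1-x/r_s$. It remains to bound
$$I=-\int\ln\tilde q_s(\eta/u)\,d\sigma.$$

*Case $\eta\le2X_s$.* Lemma 1(b) gives $I\le2\int\varphi_s(\eta/u)\,d\sigma$. If $s\ge\log_2K$, then $\eta\le120$, and concavity gives $I\le240\int\varphi_s(1/u)\,d\sigma$. If $3\le s<\log_2K$, then
$$\alpha_s\eta\le30K^{-1/3}\log_2^2K\le C.$$
Hence $I\le C\int u^{-1}d\sigma$, and Lemma 2(b) applies.

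*Case $\eta>2X_s$.* Put $v=\eta/X_s>2$. On $u\le v$ we have $\ln\tilde q_s(\eta/u)\ge s$. By Lemma 2(c), the restriction of $\sigma$ to $u>v$ satisfies the hypothesis of (11) with $D=CgF(v)/\sqrt v$. Therefore
$$I\le-sF(v)+CgF(v)\sqrt{X_s}\,J_s\le sF(v)\big(-1+CK^{-1/6}\ln K\big).$$
The second inequality uses $g\le5\ln K$, $X_s\le15K^{2/3}$ and $J_s\le2\pi s/\sqrt K$. Choose $K_0$ so that the last bracket is negative for all $K>K_0$. ∎

### C. Choice of the Gap and the Instance

First take $(u_1,u_2)=(2,4)$. Lemma 2(b) and (c) give $F(v)\le C\sqrt{v/\kappa}$ for all $v$. By Lemma 3, (11) and (12),
$$-\int\ln|p_s(\eta/u)|\,d\sigma\le\frac{C(1+J_s)}{\sqrt\kappa}\le\frac C{\sqrt\kappa}\Big(1+\frac{s^{3/2}}K\Big).\tag{13}$$
If $B<1$ and $s\le S$, then $J_s\le4$, so the left side is at most $C\sqrt{\Psi/\kappa}$.

If $B\ge1$, take $u_1,u_2$ from (6) instead. By (7), they are admissible and $g\asymp\Lambda$. Since $1/\sqrt{u_1}\le\beta$, Lemmas 2(b) and 3 give, for $s\le S$,
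$$-\int\ln|p_s(\eta/u)|\,d\sigma\le C\Big(\beta h+\frac\alpha{\sqrt{u_2\kappa}}\Big)\le C\sqrt{\frac B{\Lambda\kappa}}\le C\sqrt{\frac\Psi\kappa}.$$

Finally, apply Gaussian quadrature with $KT+1$ nodes to the law of $1/u$ under the chosen $\sigma$. It gives nodes $\lambda_i\in[1/\kappa,1]$ and positive weights $w_i$ that integrate every polynomial of degree at most $2KT$ exactly. Give every sample on every device the loss $\frac12\sum_i\lambda_i\omega(i)^2$, and start from $\omega_0=(\sqrt{w_i})_i$. Then $\omega^*=0$ and $\|\omega_0\|=1$.

For any decisions in the first $t\le T$ rounds, the polynomial $P(\lambda)=\prod_{j<t}p_{S_j}(\eta_j\lambda)$ has degree at most $KT$, where $p_0=p_1$. By Jensen's inequality,
$$\|\omega_t\|^2=\int P(1/u)^2d\sigma\ge\exp\Big(2\sum_{j<t}\int\ln|p_{S_j}(\eta_j/u)|\,d\sigma\Big).\tag{14}$$
This proves (4) for every realization of every policy, and with it the lower bound on $T^*$. ∎

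## Appendix C: Proof of Theorem 2

Let $\rho=1+\sqrt2$. Call a finite sequence of rounds an *$(A,\zeta)$-block* if, for every $f$ in Assumption 2 and every starting point $x$, its endpoint $w$ satisfies
$$A\big(f(w)-f(z)\big)+\frac{1-\zeta}2A^2\|\nabla f(w)\|^2\le\tfrac12\|x-z\|^2-\tfrac12\|w-z\|^2\quad\text{for all }z.\tag{15}$$
We call $A$ the mass and $\zeta$ the tolerance of the block.

Consider a step $y^+=y-\eta\nabla f(y)$. For every $\eta\ge0$, convexity gives
$$\eta\big(f(y)-f(z)\big)-\tfrac{\eta^2}2\|\nabla f(y)\|^2\le\tfrac12\|y-z\|^2-\tfrac12\|y^+-z\|^2.\tag{16}$$
For $0\le\eta\le1$, the step is nonexpansive and satisfies
$$\tfrac\eta2\big(\|\nabla f(y)\|^2+\|\nabla f(y^+)\|^2\big)\le f(y)-f(y^+)\le\eta\|\nabla f(y)\|^2.\tag{17}$$
The left inequality follows from the standard bound
$$f(y)\ge f(y^+)+\langle\nabla f(y^+),y-y^+\rangle+\tfrac12\|\nabla f(y)-\nabla f(y^+)\|^2.$$
By (16) and (17), an FL round with $\eta\le1$ is an $(\eta,0)$-block.

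### A. Joining Two Blocks

**Lemma 4.** *Let $\chi(b)=(3+b)/(1-b)$ and $\zeta_1,\zeta_2\in[0,1)$. Let $b\in(0,1/\rho]$ solve $b^2\chi(b)=1-\zeta_1$. Run an $(A,\zeta_1)$-block, then an FL round with learning rate $bA$, then an $(A,\zeta_2)$-block. The result is a $((2+b)A,\zeta')$-block, where*
$$1-\zeta'=(1-\zeta_2)\frac{\chi(b)}{(2+b)^2}.$$
*For sufficiently small $\zeta_1$,*
$$\zeta'\le\zeta_2+\rho^{-2}\zeta_1+C\zeta_1^2,\qquad2+b\ge\rho(1-C\zeta_1).\tag{18}$$

*Proof.* We use only (15), (16) and convexity, so rescaling $f$ lets us take $A=1$. Let the first block end at $u$. Put $g=\nabla f(u)$ and $v=u-bg$, and let the second block end at $w$. Write
$$e=v-w,\qquad\Delta=f(u)-f(w),\qquad G=(1-\zeta_2)\|\nabla f(w)\|^2.$$
Applying (15) to the second block with $z=w$ and with $z=u$ gives
$$\|e\|^2\ge G,\qquad\Delta\ge\tfrac12G+\tfrac12\|e\|^2+b\langle g,e\rangle.$$
Convexity gives $\Delta\le\langle g,e\rangle+b\|g\|^2$. Together these yield $(1-b)\Delta\ge G-b^2\|g\|^2$.

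Now add (15) for both blocks and (16) for the middle round. The right sides telescope. The left sides sum to $(2+b)(f(w)-f(z))$ plus
$$(1+b)\Delta+\frac{1-\zeta_1-b^2}2\|g\|^2+\frac G2\ \ge\ \frac{1-\zeta_1-b^2\chi(b)}2\|g\|^2+\frac{\chi(b)}2G=\frac{\chi(b)}2G.$$
This proves the first claim.

At $b=1/\rho$, both $b^2\chi(b)$ and $\chi(b)/(2+b)^2$ equal 1. Their derivatives there are $2+2\rho$ and $2-2/\rho$, and the ratio of the second to the first is $\rho^{-2}$. Taylor's theorem gives (18). ∎

With zero tolerances, Lemma 4 yields an FL-only $(A,0)$-block of at most $4S^\nu$ rounds for every $0<A\le S$.

### B. A Block Built from SL Rounds

**Lemma 5.** *For $0<A\le S$ and $0<\zeta<1$, there is an $(A,\zeta)$-block with $S_t\in\{0,S\}$ and at most $CK\ln^2S/(S\zeta)$ rounds.*

*Proof.* **One round.** Consider a round $t$ of the form (2) with learning rate $0<\eta\le1$, where $s=1$ for an FL round. Define its mass $m_t=\eta\sum_jj\pi_j$ and its reach $\tau_t=s\eta$. Put
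$$\Delta_t=f(\omega_t)-f(\omega_{t+1}),\qquad Q_t=\Delta_t/m_t,\qquad \delta_j=f(y_0)-f(y_j).$$
By (17), both the gradient norms and the decrements $\delta_{j+1}-\delta_j$ are nonincreasing along the chain. Hence
$$\Delta_t\ge\sum_j\pi_j\delta_j\ge(m_t/\tau_t)\,\delta_s.$$
With $G=\|\nabla f(y_s)\|$, (17) also gives $\tau_tG^2\le\delta_s$ and $G\|y_0-y_s\|\le\delta_s$. In particular, $\delta_s\le\tau_tQ_t$ and $G^2\le Q_t$.

Any round with learning rate at most 1 is a nonexpansive map, and it moves the point $y_s$ by at most $G$ times its mass. Suppose rounds $t,\dots,t'-1$ are of this kind and have total mass $M$. Then $\|\omega_{t'}-y_s\|\le\|y_0-y_s\|+MG$, and convexity at $y_s$ gives
$$f(\omega_t)-f(\omega_{t'})\le2\delta_s+MG^2\le(M+2\tau_t)Q_t.\tag{19}$$

Next, (16) and (17) give $\frac12\|y_0-z\|^2-\frac12\|y_j-z\|^2\ge j\eta(f(y_j)-f(z))$. Averaging with the weights $\pi_j$ yields
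$$\tfrac12\|\omega_t-z\|^2-\tfrac12\|\omega_{t+1}-z\|^2\ge m_t\big(f(\omega_t)-f(z)\big)-\tau_t\Delta_t.\tag{20}$$

**The block.** Let $J=\lfloor\log_2S\rfloor$ and $\theta=\zeta/(8J+10)$. Use $2J+3$ stages of $\lceil2K/(S\theta)\rceil$ rounds each. The first and last stages consist of FL rounds with learning rate $\eta$. The others use $S$ SL devices, with learning rates
$$2^{-J}\eta,\ \dots,\ \eta/2,\ \eta,\ \eta/2,\ \dots,\ 2^{-J}\eta.$$
The number of rounds is as claimed, and the reaches of adjacent stages differ by a factor of at most 2.

Since $m_t/\tau_t\ge S/(2K)$, each stage has mass at least $1/\theta$ times its reach. The total mass is proportional to $\eta$ and is at least $S\eta/\theta$. We can therefore choose $\eta\le1$ so that it equals $A$.

Let $M_t$ be the mass up to and including round $t$. Then $\tau_t\le\theta A$ and $\tau_t\le M_t$. The latter is immediate in the first stage, and afterwards follows from the mass of the preceding stage.

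**The final gradient.** Let $t$ minimize $Q_t$ within its stage, and apply (19) up to the end of the next stage. This gives
$$\sum_{i=t}^{t'-1}m_i(Q_i-Q_t)\le2\tau_tQ_t.$$
The terms from the current stage are nonnegative, and the next stage has mass at least $\tau_t/(2\theta)$. So the smallest $Q_i$ in the next stage is at most $(1+4\theta)Q_t$.

In the last stage, (17) gives $Q_i\ge\|\nabla f(w)\|^2$ for every $i$. Hence every round of the block satisfies
$$Q_t\ge(1+4\theta)^{-(2J+2)}\|\nabla f(w)\|^2.$$

Summing (20) and using $\sum_tM_tm_t\ge A^2/2$, we obtain
$$\begin{aligned}\tfrac12\|x-z\|^2-\tfrac12\|w-z\|^2-A\big(f(w)-f(z)\big)&\ge\sum_t(M_t-\tau_t)\,m_tQ_t\\&\ge\frac{1-2\theta}{(1+4\theta)^{2J+2}}\cdot\frac{A^2}2\|\nabla f(w)\|^2.\end{aligned}$$
The first fraction on the last line is at least $1-(8J+10)\theta=1-\zeta$. ∎

### C. Allocating the Tolerances

Put $p=1-\delta$. For $A\le S$, take the shorter of the FL-only block and the block of Lemma 5. This is an $(A,\zeta)$-block whose length is at most
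$$CS^\nu\min\{1,(\Gamma\zeta)^{-1}\}\le CS^\nu(\Gamma\zeta)^{-p}.\tag{21}$$

With equal tolerances, (18) would let the error grow by a factor $1+\rho^{-2}$ at each level of joining. We therefore give earlier blocks larger tolerances than later ones. For $\gamma\in(0,1]$, set
$$\theta_1=\gamma\rho/\sqrt2,\qquad\theta_2=\gamma/\sqrt2,\qquad\Theta=\theta_1^{-p}+\theta_2^{-p}.$$
Then $\theta_2+\rho^{-2}\theta_1=\gamma$. At $\gamma=1$ we have $\theta_1^{-1}+\theta_2^{-1}=2$, so strict concavity of $t\mapsto t^p$ gives $\Theta<2$. By continuity, we can fix $\gamma<1$ with $\Theta<2\gamma^p$. Put $e_j=e_0\gamma^j$, where $e_0>0$ is small in terms of $\delta$.

Build a complete binary tree of height $k$ as follows.

- The root has mass $1/\varepsilon$ and tolerance $e_k$.
- A node of height $j$ and tolerance $\zeta$ gives its first and second children the tolerances $\min\{\theta_1\zeta,e_{j-1}\}$ and $\min\{\theta_2\zeta,e_{j-1}\}$.
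- Each child receives its parent's mass divided by $2+b$, with $b$ as in Lemma 4.

For small enough $e_0$, (18) shows that joining the two children meets the parent's tolerance.

Since $\sum_je_j<\infty$, (18) also shows that each leaf has mass at most $C_\delta\rho^{-k}/\varepsilon$. Take the least $k\ge0$ for which this bound is at most $S$. As $\varepsilon S\le1$, we have $2^k\le C_\delta(\varepsilon S)^{-\nu}$. Realize each leaf by the block in (21).

Let $Z_j$ be the sum of $\zeta^{-p}$ over the nodes of height $j$. Then $Z_k=e_k^{-p}$ and $Z_j\le\Theta Z_{j+1}+2^{k-j}e_j^{-p}$, so
$$Z_0\le2^ke_0^{-p}\sum_{j\ge0}\Big(\frac\Theta{2\gamma^p}\Big)^j\le C_\delta2^k.$$
There are fewer joining rounds than leaves. By (21), the total number of rounds is at most
$$CS^\nu\Gamma^{-p}Z_0\le C_\delta\,\varepsilon^{-\nu}\Gamma^{-(1-\delta)}.$$
Applying (15) to the root with $z=\omega^*$ gives the stated accuracy. ∎
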